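\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A First-Order Proof of the Estimate of $\alpha$ for Weakly Coupled\\ $\alpha$-Potential Stochastic Differential Games}
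\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Guo, Li and Zhang (arXiv:2507.13256) concerns open-loop $N$-player stochastic differential games with random coefficients, controlled diffusions and state couplings of order $1/N$. It asserts an inequality for second-order derivatives of the costs, and deduces a bound on $\alpha$ when the strategy sets are bounded in $\cH^2$. We give a short proof of the bound on $\alpha$, under the same hypotheses and in a sharper form, which uses neither sensitivity processes nor backward equations. The second-order inequality is false as stated, and we give a counterexample. We prove it, up to a constant factor, for affine dynamics. For general dynamics we prove a corrected version, with $\cH^4$ norms of the directions, one more term, and a constant that depends on the size of the base control. None of these three changes can be dropped.
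\end{abstract}

\tableofcontents

\section{Introduction}

Finding a Nash equilibrium of a dynamic game means solving one control problem per player, with each problem depending on the solutions of the others. It is therefore useful to know when a single optimization problem can take their place, and at what cost in accuracy.

\paragraph{Potential games and $\alpha$-potential games.}
In the potential games of Monderer and Shapley \cite{MS}, one function $\Phi$ records exactly what any player gains by deviating alone. Guo and Zhang \cite{GZ} characterized dynamic games with this property. An $\alpha$-potential game \cite{GLMSW,GLZ24} allows $\Phi$ to be wrong by at most $\alpha$. Minimizers of $\Phi$ are then $\alpha$-Nash equilibria, so the value of the method depends on how well $\alpha$ can be bounded.

\paragraph{Estimation of $\alpha$.}
Guo, Xinyu Li and Yufei Zhang \cite{GLZ24} bound $\alpha$ by the asymmetry of the second-order derivatives of the costs with respect to the controls. For weakly coupled states with uncontrolled noise, they estimate this asymmetry through first- and second-order sensitivity processes, using fourth moments of the controls. Guo, Xun Li and Liangquan Zhang \cite{GLZ25} allow random coefficients and controlled diffusions, and add first- and second-order adjoint backward equations (BSDEs). Their main result, \cite[Theorem 4.1]{GLZ25}, makes two assertions:
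\begin{enumerate}
\item[(I)] for players $i$ and $j$, the asymmetry is at most an explicit constant $\tilde C^{i,j}$ times the $\cH^2$ norms of the two directions;
\item[(II)] consequently, if the strategy sets are bounded in $\cH^2$ and contain $0$, then $\alpha\le C\max_i\sum_{j\ne i}\tilde C^{i,j}$.
\end{enumerate}
Later papers treat closed-loop controls \cite{LZ} and linear-quadratic games \cite{HS}, also through second-order derivatives.

The work closest to ours is \cite[Theorem 2.1]{GWZ}, by Guo, Wang and Zhang. They assume that each state is driven by its own player only. They form a static potential of the costs by a line integral in the state--control space, and evaluate it along the state process; an earlier construction of this kind appears in \cite{GZ}. This avoids differentiating the dynamics, but their argument uses the fact that a deviation leaves the other players' states unchanged.

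\paragraph{Our approach.}
We show that the function $\Phi$ of \cite{GWZ} also works for the coupled states of \cite{GLZ25}. When player $i$ deviates, the state of another player $k$ moves by $O(1/N)$. We estimate the effect of this motion by comparing $\Phi$ with the cost of player $k$, and that cost with the cost of player $i$. A second comparison, through a third player, brings the result to the form (II). These two comparisons are the new steps. Together with one stability estimate for the state, they prove (II) under the hypotheses of \cite{GLZ25}, with a smaller right-hand side (Theorem \ref{thm:alpha}). The proof does not pass through (I), and needs no sensitivity process, no BSDE and no second derivative of the dynamics.

Assertion (I) is false as stated (Example \ref{ex}), so the theorem of \cite{GLZ25} cannot be proved in its entirety. Theorem \ref{thm:pair} gives (I), up to a constant factor, for affine dynamics. For general dynamics it gives a corrected inequality, with $\cH^4$ norms, an additional term, and a constant depending on a bound for the base control. For that theorem we follow the forward method of \cite{GLZ24}, and obtain all the moment bounds from the same stability estimate. No result of the papers above is used in our proofs.

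\paragraph{Organization.}
Section \ref{s2} sets up the game and restates the theorem of \cite{GLZ25}. Section \ref{s3} defines $\Phi$ and represents the second-order derivatives. Section \ref{s4} states the results and the counterexample, Section \ref{s5} proves the results, and Section \ref{s6} proves three short lemmas. The bound on $\alpha$ needs only those lemmas and the first proof in Section \ref{s5}.

\section{Mathematical Set-up and Preliminaries}\label{s2}

\paragraph{Notation.}
Fix $T>0$ and $I_N=\{1,\dots,N\}$ with $N\ge2$. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry independent $\mathbb F$-Brownian motions $W^1,\dots,W^N$. Let $\cH^p$ be the space of real progressively measurable processes $u$ with $\E\int_0^T|u_t|^p\dd t<\infty$. To treat running and terminal costs together, let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$, and put
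\[
\|\eta\|_p=\Big(\E\int|\eta_t|^p\,\mu(\dd t)\Big)^{1/p}.
\]
Controls and directions are given the value $0$ at time $T$, so for them $\|\cdot\|_p$ is the $\cH^p$ norm. For a random function $H(t,z)$, we write $\|H\|_\infty$ for the $\mu\otimes\mathbb P$-essential supremum of $\sup_z|H(t,z)|$. The symbols $e_i$ and $\delta_{ik}$ denote the unit vectors of $\R^N$ and the Kronecker delta. Time arguments are usually omitted.

\paragraph{Mathematical setup and assumptions.}
Player $i$ chooses $u_i$ in a set $\cA_i\subset\cH^2$. Given square-integrable $\mathcal F_0$-measurable initial values $\xi_k$, a profile $\bu\in(\cH^2)^N$ determines the states and costs by
\begin{align*}
\dd X_{t,k}&=b_k(t,X_{t,k},\bX_t,u_{t,k})\,\dd t+\sigma_k(t,X_{t,k},\bX_t,u_{t,k})\,\dd W^k_t,\qquad X_{0,k}=\xi_k,\\
V_i(\bu)&=\E\Big[\int_0^Tf_i(t,\bX_t,\bu_t)\,\dd t+g_i(\bX_T)\Big].
\end{align*}
\begin{enumerate}
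\item[\textbf{(A1)}] For $\varphi\in\{b,\sigma\}$, the functions $\varphi_k(t,x,y,u)$ are progressively measurable, and there are constants $L^\varphi,L^\varphi_y\ge0$ such that, for all $k,l,m\in I_N$:

(i) $\varphi_k$ is $C^1$ in $(x,y,u)$, and
\[
|\varphi_k(t,0,0,u)|\le L^\varphi(1+|u|),\qquad |\partial_x\varphi_k|,\ |\partial_u\varphi_k|\le L^\varphi,\qquad|\partial_{y_l}\varphi_k|\le L^\varphi_y/N;
\]
(ii) $\varphi_k$ is $C^2$ in $(x,y,u)$, and
\begin{gather*}
|\partial^2_{xx}\varphi_k|,\ |\partial^2_{xu}\varphi_k|,\ |\partial^2_{uu}\varphi_k|\le L^\varphi,\qquad
|\partial^2_{xy_l}\varphi_k|,\ |\partial^2_{uy_l}\varphi_k|,\ |\partial^2_{y_ly_l}\varphi_k|\le L^\varphi_y/N,\\
|\partial^2_{y_ly_m}\varphi_k|\le L^\varphi_y/N^2\quad(l\ne m).
\end{gather*}
\item[\textbf{(A2)}] Each $f_i$ is progressively measurable and each $g_i$ is $\mathcal F_T$-measurable. They are $C^2$ in $(x,u)$, with uniformly bounded second derivatives. At the origin their values are integrable and their gradients are square integrable.
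\end{enumerate}
These are the assumptions of \cite{GLZ25}, in the form in which they are used there. We have written the bounds on $y$-derivatives for all indices, and have made explicit the smoothness of the coefficients and the integrability that makes $V_i$ finite.

Put $L=L^b+L^\sigma$ and $\kappa=L^b_y+L^\sigma_y$. Write $z=(x,u)\in\R^N\times\R^N$ and $z_k=(x_k,u_k)\in\R^2$, and set
\[
h_k(t,z)=(b_k,\sigma_k)(t,x_k,x,u_k),\qquad \bar W^k_t=(t,W^k_t),\qquad
F_i(t,z)=\begin{cases}f_i(t,x,u),&t<T,\\ g_i(x),&t=T.\end{cases}
\]
In terms of the state--control process $\bz=(\bX,\bu)$, the game reads
\[
\dd X_k=h_k(\bz)\cdot\dd\bar W^k,\qquad V_i(\bu)=\E\int F_i(\bz)\,\dd\mu .
\]
We write $D$ for the derivative in $z$. By (A1)(i), for every vector $\eta=(x,u)$,
\begin{equation}\label{Dh}
|Dh_k\,\eta|\le L(|x_k|+|u_k|)+\frac\kappa N\sum_l|x_l| .
\end{equation}

Throughout, $R$ is an upper bound for the $L^2$ norms of the $\xi_k$ and of the controls under consideration. The letter $C$ denotes constants that depend only on $T$, $L$, $\kappa$ and $R$. They never depend on $N$ or on the costs.

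\paragraph{$\alpha$-potential games and linear derivatives.}
\begin{definition}
A function $\Phi:\prod_k\cA_k\to\R$ is an $\alpha$-potential function if
\[
\big|(V_i-\Phi)(\bu')-(V_i-\Phi)(\bu)\big|\le\alpha
\]
for every $i$ and all admissible profiles $\bu,\bu'$ that differ only in coordinate $i$.
\end{definition}
Let $\frac{\delta V}{\delta u_i}(\bu;v)$ be the right derivative of $V(\bu+\eps ve_i)$ at $\eps=0$. Let $\frac{\delta^2V}{\delta u_i\delta u_j}(\bu;v,w)$ be the right derivative of $\frac{\delta V}{\delta u_i}(\bu+\eps we_j;v)$ at $\eps=0$. For $i\ne j$, the asymmetry is
\[
\cD^{ij}(\bu;v,w)=\frac{\delta^2V_i}{\delta u_i\delta u_j}(\bu;v,w)-\frac{\delta^2V_j}{\delta u_j\delta u_i}(\bu;w,v).
\]

\paragraph{The constants in the estimate.}
Put $\Delta_{ij}=F_i-F_j$ and
\begin{align*}
A^{ij}&=\|\partial^2_{x_ix_j}\Delta_{ij}\|_\infty+\|\partial^2_{x_iu_j}\Delta_{ij}\|_\infty+\|\partial^2_{u_ix_j}\Delta_{ij}\|_\infty+\|\partial^2_{u_iu_j}\Delta_{ij}\|_\infty,\\
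B^{ij}&=\sum_l\big(\|\partial^2_{x_jx_l}\Delta_{ij}\|_\infty+\|\partial^2_{u_jx_l}\Delta_{ij}\|_\infty\big),
\qquad M^{ij}=\sum_l\|\partial^2_{x_ju_l}\Delta_{ij}\|_\infty,\\
\Lambda^{ij}&=\sum_k\|\partial_{x_k}\Delta_{ij}(0)\|_2^2+\sum_{k,l}\big(\|\partial^2_{x_kx_l}\Delta_{ij}\|_\infty^2+\|\partial^2_{x_ku_l}\Delta_{ij}\|_\infty^2\big),\\
K^{ij}&=A^{ij}+\frac\kappa N\Big(B^{ij}+B^{ji}+\sqrt{\Lambda^{ij}}\Big).
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\sum_k\|\partial_{x_k}\Delta_{ij}(0)\|_2+\sum_{k,l}\big(\|\partial^2_{x_kx_l}\Delta_{ij}\|_\infty+\|\partial^2_{x_ku_l}\Delta_{ij}\|_\infty\big)\le3N\sqrt{\Lambda^{ij}}.
\end{equation}

The number $K^{ij}$ is a short form of the constant $\tilde C^{i,j}=\tilde C^{i,j}_0+\tilde C^{i,j}_1/N+\tilde C^{i,j}_2/N^2$ of \cite[Theorem 4.1]{GLZ25}. To compare them, write $\asymp$ for equality up to positive factors that depend only on $T$ and the four constants in (A1). Merging $f_i$ and $g_i$ replaces a sum of two norms by their maximum, so $\tilde C_0^{i,j}\asymp A^{ij}$, and the quantity $\Lambda_1$ of \cite{GLZ25} satisfies $\Lambda_1\asymp\Lambda^{ij}$. The constant $\tilde C_1^{i,j}$ has two parts. One consists of the terms of $B^{ij}+B^{ji}$ not already present in $A^{ij}$, multiplied by $L_y^b+3(L_y^\sigma)^2\asymp\kappa$. The other is $\asymp\kappa\sqrt{\Lambda^{ij}}$. By \eqref{CS}, $\tilde C_2^{i,j}/N^2$ is at most a multiple of $\kappa\sqrt{\Lambda^{ij}}/N$. Hence $\tilde C^{i,j}\asymp K^{ij}$, and up to such factors the two assertions of \cite{GLZ25} are
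\begin{gather}
|\cD^{ij}(\bu;v,w)|\le CK^{ij}\|v\|_2\|w\|_2\quad\text{for all }\bu\in(\cH^2)^N\text{ and }v,w\in\cH^2,\tag{I}\\
\alpha\le C\max_i\sum_{j\ne i}K^{ij}\quad\text{if the convex sets $\cA_k$ are bounded in $\cH^2$ and contain $0$}.\tag{II}
\end{gather}

\begin{remark}
As in the proof in \cite{GLZ25}, the constant $C$ may depend on $R$, and the sup norms include the supremum over $\omega$. Both conventions are necessary for (II). Take $N=T=2$, zero dynamics and an event $\Gamma\in\sigma(W^1_1)$ of positive probability. Let $f_1=\one_\Gamma\one_{[1,2)}(t)u_1u_2$ be the only nonzero cost, and let each $\cA_k$ be the ball of radius $R$. Put $v=R\,\mathbb P(\Gamma)^{-1/2}\one_\Gamma\one_{[1,2)}$. Going round the four profiles in $\{0,v\}^2$ gives $4\alpha\ge R^2$, whereas the expected pathwise supremum of $\partial^2_{u_1u_2}f_1$ is only $\mathbb P(\Gamma)$.
\end{remark}

\paragraph{A stability estimate.}
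We use two textbook facts \cite[Chapter 1]{YZ}. First, an SDE with progressively measurable, uniformly Lipschitz coefficients has a unique strong solution, with $\E\sup_t|X_t|^2<\infty$, when its initial value and its coefficients at the origin are square integrable. Second, the Burkholder--Davis--Gundy inequality gives $\E|\int_0^t\psi\,\dd W|^p\le c_p\E(\int_0^t\psi^2\dd s)^{p/2}$ for $p\ge2$. All our moment bounds come from the following lemma.

\begin{lemma}\label{stab}
Let $p\in\{2,4\}$. Suppose that the It\^o processes $\dd S_k=\psi_k\cdot\dd\bar W^k$, $k\in I_N$, start at $0$ and that
\[
|\psi_k|\le L|S_k|+\frac\kappa N\sum_l|S_l|+r_k,\qquad 0\le r_k\in\cH^p .
\]
Then $\|S_k\|_p\le C\big(\|r_k\|_p+\frac\kappa N\sum_l\|r_l\|_p\big)$, where $C$ depends only on $T,L,\kappa$.
\end{lemma}

\section{Representation of $\Phi$ and of $\frac{\delta^2V}{\delta u_i\delta u_j}$}\label{s3}

\subsection{The function $\Phi$}
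Following \cite{GWZ}, define
\begin{equation}\label{Phi}
\phi(t,z)=\int_0^1\sum_jz_j\cdot\partial_{z_j}F_j(t,rz)\,\dd r,\qquad\Phi(\bu)=\E\int\phi(\bz)\,\dd\mu .
\end{equation}
By (A2), $\phi$ is $C^1$ in $z$ and $\Phi$ is finite. The next identity is the calculation behind the Poincar\'e lemma; compare \cite{GLZ24,GWZ}.

\begin{lemma}\label{poincare}
Under (A2), for every $k\in I_N$,
\[
\partial_{z_k}(F_k-\phi)(z)=\int_0^1r\sum_{j\ne k}\partial^2_{z_kz_j}\Delta_{kj}(rz)\,z_j\,\dd r .
\]
\end{lemma}

\subsection{Sensitivity processes}
This subsection is needed only for Theorem \ref{thm:pair}. Assume (A1), and fix $i\ne j$, a profile $\bu\in(\cH^2)^N$ and directions $v,w\in\cH^4$. Define $\by=(\mathbf Y,ve_i)$, $\by'=(\mathbf Y',we_j)$ and $\bZ=((Z_k)_k,0)$ through the linear equations
\begin{equation}\label{YZ}
\begin{gathered}
\dd Y_k=Dh_k(\bz)\by\cdot\dd\bar W^k,\qquad\dd Y'_k=Dh_k(\bz)\by'\cdot\dd\bar W^k,\\
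\dd Z_k=\big[Dh_k(\bz)\bZ+D^2h_k(\bz)(\by,\by')\big]\cdot\dd\bar W^k,
\end{gathered}
\end{equation}
with zero initial values. Write $y_k=(Y_k,\delta_{ik}v)$ and $y_k'=(Y'_k,\delta_{jk}w)$. By \eqref{Dh} and Lemma \ref{stab} with $r_k=L\delta_{ik}|v|$, and likewise for $w$,
\begin{equation}\label{Ybound}
\|y_k\|_p\le C\Big(\delta_{ik}+\frac\kappa N\Big)\|v\|_p,\qquad\|y'_k\|_p\le C\Big(\delta_{jk}+\frac\kappa N\Big)\|w\|_p,\qquad p\in\{2,4\}.
\end{equation}
In particular, the source term in the equation for $Z_k$ is square integrable. The following formula is the usual one (see \cite{GLZ24}); we prove it in Section \ref{s5}.

\begin{proposition}\label{second}
Assume (A1) and (A2), and let $(V,F)$ be any of the pairs $(V_m,F_m)$. For $v,w\in\cH^4$ the second-order derivative exists, and
\begin{equation}\label{V2}
\frac{\delta^2V}{\delta u_i\delta u_j}(\bu;v,w)=\E\int\big[D^2F(\bz)(\by,\by')+DF(\bz)\bZ\big]\dd\mu .
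\end{equation}
If all $b_k,\sigma_k$ are affine in $(x,y,u)$, this holds for $v,w\in\cH^2$, with $\bZ=0$.
\end{proposition}

\section{Estimation of $\alpha$}\label{s4}

We first record what is needed about the state.

\begin{lemma}\label{state}
Assume (A1)(i).

(a) If $\|\xi_k\|_{L^2}\le R$ and $\|u_k\|_2\le R$ for all $k$, then $\|z_k\|_2\le C$ for all $k$.

(b) If $\bz'$ is the state--control process of $\bu+ve_i$, where $v\in\cH^2$, then $\|z_k'-z_k\|_2\le C(\delta_{ik}+\kappa/N)\|v\|_2$.
\end{lemma}

\begin{theorem}\label{thm:alpha}
Assume (A1)(i) and (A2). Suppose that $\|\xi_k\|_{L^2}\le R$ and $\|u\|_2\le R$ for all $k$ and all $u\in\cA_k$. Then \eqref{Phi} is an $\alpha$-potential function with
\begin{equation}\label{alpha}
\alpha\le C\max_i\sum_{j\ne i}\Big[A^{ij}+\frac\kappa N\Big(B^{ij}+\|\partial_{x_j}\Delta_{ij}(0)\|_2\Big)\Big]\le C\max_i\sum_{j\ne i}K^{ij}.
\end{equation}
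In particular, assertion (II) holds. The sets $\cA_k$ need not be convex or contain $0$.
\end{theorem}

The first bound in \eqref{alpha} can be of smaller order than the second, as in the following case of mean-field scaling.

\begin{corollary}
In the setting of Theorem \ref{thm:alpha}, suppose that for all $i\ne j$ and $l\ne j$,
\begin{gather*}
\|\partial_{x_j}\Delta_{ij}(0)\|_2+\|\partial^2_{x_jx_j}\Delta_{ij}\|_\infty+\|\partial^2_{u_jx_j}\Delta_{ij}\|_\infty\le\tilde L/N,\\
A^{ij}+\|\partial^2_{x_jx_l}\Delta_{ij}\|_\infty+\|\partial^2_{u_jx_l}\Delta_{ij}\|_\infty\le\tilde L/N^2.
\end{gather*}
Then $\alpha\le C\tilde L/N$.
\end{corollary}
Indeed, each bracket in \eqref{alpha} is then at most $(1+2\kappa)\tilde L/N^2$. By contrast, $\sum_jK^{ij}$ is at least of order $\kappa N^{-1/2}$ when every $\|\partial_{x_k}\Delta_{ij}(0)\|_2$ is of order $1/N$.

We now turn to assertion (I).

\begin{theorem}\label{thm:pair}
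Assume (A1) and (A2), and let $i\ne j$.

(a) If $\|\xi_k\|_{L^2}\le R$ and $\|u_k\|_2\le R$ for all $k$, then for all $v,w\in\cH^4$,
\[
|\cD^{ij}(\bu;v,w)|\le C\Big(K^{ij}+\frac\kappa N\big(M^{ij}+M^{ji}\big)\Big)\|v\|_4\|w\|_4 .
\]

(b) If all $b_k,\sigma_k$ are affine in $(x,y,u)$, then (I) holds, with $C$ depending only on $T,L,\kappa$.
\end{theorem}

The next example refutes (I) and accounts for each difference between (I) and part (a).

\begin{example}\label{ex}
Let $N\ge3$, $T=2$, $\xi_k=0$ and $\sigma_k=0$. Take
\[
b_1=\frac1N\sin u\,\sin y_2,\qquad b_2=u,\qquad f_1=x_1(u_3+\dots+u_N),
\]
and let all other drifts and costs vanish. The assumptions of \cite{GLZ25} hold with the four constants in (A1) equal to $1$. We have $A^{12}=B^{12}=B^{21}=0$ and $\Lambda^{12}=N-2$, so $K^{12}=2\sqrt{N-2}/N$.

Let $\zeta\ge0$ be square integrable and $\eta$ bounded, both $\mathcal F_1$-measurable. Put
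\[
u_1=u_2=0,\qquad u_l=\zeta\one_{[1,2)}\quad(l\ge3),\qquad v=w=\eta\one_{[1,2)} .
\]
Since $X_{t,1}=N^{-1}\int_0^t\sin(u_{s,1})\sin(\int_0^su_{r,2}\,\dd r)\,\dd s$ for any controls, differentiation under the integral gives
\[
\cD^{12}(\bu;v,w)=\frac{N-2}{6N}\,\E[\zeta\eta^2],\qquad\text{while}\qquad\|v\|_p\|w\|_p=\|\eta\|_{L^p}^2 .
\]
\begin{enumerate}
\item Take $N=3$, $\zeta=|W_1^3|$ and $\eta=\one_{\{\zeta>n\}}$. Then $\cD^{12}\ge\frac n{18}\|v\|_2\|w\|_2>0$ for every $n\ge1$. Thus (I) fails at this fixed $\bu$, whatever finite constant is used.
\item Take for $\zeta$ a function of $W_1^3$ that lies in $L^2$ but in no $L^q$ with $q>2$. For $2\le p<4$, duality gives $\sup_\eta\E[\zeta\eta^2]/\|\eta\|^2_{L^p}=\|\zeta\|_{L^{p/(p-2)}}=\infty$. So the exponent $4$ cannot be lowered.
\item Take $\zeta=\eta=1$. As $N\to\infty$, we get $\cD^{12}\to1/6$ and $K^{12}\to0$. So the additional term cannot be dropped, even for bounded deterministic controls.
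\item Take $N=3$, $\eta=1$ and $\zeta=R$. Then $\cD^{12}=R/18$, so $C$ must depend on $R$.
\end{enumerate}
\end{example}

\begin{remark}
The proof of (I) in \cite{GLZ25} estimates expectations of an adjoint process times two sensitivity processes (the terms $I_1,\dots,I_6$ there). It replaces the adjoint process by $\sqrt{\Lambda_1}$ inside the expectation, although only a second moment is available. Item 1 shows that this step cannot be repaired.
\end{remark}

\section{Proof of Main Results}\label{s5}

Both theorems use the following consequence of the mean value theorem. If a process $\bz$ satisfies $\|z_l\|_2\le C$ for all $l$, then
\begin{equation}\label{grad}
\|\partial_{x_k}\Delta_{ij}(\bz)\|_2\le C\Big(\|\partial_{x_k}\Delta_{ij}(0)\|_2+\sum_l\big(\|\partial^2_{x_kx_l}\Delta_{ij}\|_\infty+\|\partial^2_{x_ku_l}\Delta_{ij}\|_\infty\big)\Big).
\end{equation}

\paragraph{Proof of Theorem \ref{thm:alpha}.}
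Put $a=\max_k\sum_{j\ne k}A^{kj}$. Let $\bu,\bu'$ be admissible profiles that differ only in coordinate $i$, with state--control processes $\bz,\bz'$. Set $d_k=z_k'-z_k$ and $\bz^\theta=\bz+\theta(\bz'-\bz)$ for $\theta\in[0,1]$. Lemma \ref{state} gives
\[
\|z^\theta_k\|_2\le C,\qquad\sum_k\|d_k\|_2\le C,\qquad\|d_k\|_2\le C\kappa/N\quad(k\ne i).
\]
We must bound $\mathcal E=(V_i-\Phi)(\bu')-(V_i-\Phi)(\bu)$. Differentiate $F_i-\phi$ along the segment $\bz^\theta$, and in the $k$th partial derivative write $F_i-\phi=(F_k-\phi)+\Delta_{ik}$. This gives
\[
\mathcal E=\int_0^1\E\int\Big[\sum_k\partial_{z_k}(F_k-\phi)(\bz^\theta)\cdot d_k+\sum_{k\ne i}\partial_{z_k}\Delta_{ik}(\bz^\theta)\cdot d_k\Big]\dd\mu\,\dd\theta .
\]
By Lemma \ref{poincare}, $\|\partial_{z_k}(F_k-\phi)(\bz^\theta)\|_2\le\sum_{j\ne k}A^{kj}\|z_j^\theta\|_2\le Ca$. Hence the first sum contributes at most $Ca$. In the second sum, $d_k$ has no control component, so only $\partial_{x_k}\Delta_{ik}$ appears. The Cauchy--Schwarz inequality and \eqref{grad} therefore yield
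\begin{equation}\label{almost}
|\mathcal E|\le Ca+C\frac\kappa N\sum_{k\ne i}\Big(\|\partial_{x_k}\Delta_{ik}(0)\|_2+B^{ik}+M^{ik}\Big).
\end{equation}
It remains to remove the terms $M^{ik}$. Since $\Delta_{ik}=\Delta_{il}-\Delta_{kl}$ for every $l$,
\[
\sum_{k\ne i}M^{ik}=\sum_{k,l}\|\partial^2_{x_ku_l}\Delta_{ik}\|_\infty
\le\sum_{l\ne i}\sum_k\|\partial^2_{x_ku_l}\Delta_{il}\|_\infty+\sum_k\sum_{l\ne k}\|\partial^2_{x_ku_l}\Delta_{kl}\|_\infty
\le\sum_{l\ne i}B^{il}+Na .
\]
Inserting this in \eqref{almost} proves the first inequality in \eqref{alpha}. The second follows from $\|\partial_{x_j}\Delta_{ij}(0)\|_2\le\sqrt{\Lambda^{ij}}$. \hfill$\Box$

\paragraph{Proof of Proposition \ref{second}.}
Let $\bz_\eps$ and $\by_\eps$ be the processes $\bz$ and $\by$ for the profile $\bu+\eps we_j$. Put $\bq_\eps=(\bz_\eps-\bz)/\eps$ and $\langle H\rangle_\eps=\int_0^1H(\bz+\theta(\bz_\eps-\bz))\,\dd\theta$. All convergence below refers to $\mu\otimes\mathbb P$, with $N$ fixed and $\eps\downarrow0$. By Lemma \ref{state}(b), $\bz_\eps\to\bz$ in $L^2$. So if $H$ is bounded and continuous in $z$, then $H(\bz_\eps)$ and $\langle H\rangle_\eps$ tend to $H(\bz)$ boundedly and in measure.

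The differences $\bq_\eps-\by'$ and $\by_\eps-\by$ have no control component. By \eqref{Dh}, their state components satisfy the hypothesis of Lemma \ref{stab}, with
\[
r_k=\big|(\langle Dh_k\rangle_\eps-Dh_k(\bz))\by'\big|\qquad\text{and}\qquad r_k=\big|(Dh_k(\bz_\eps)-Dh_k(\bz))\by\big|,
\]
respectively. These tend to $0$ in $L^4$ by dominated convergence. Hence $\bq_\eps\to\by'$ and $\by_\eps\to\by$ in $L^4$. Since $DF$ is Lipschitz,
\[
\frac{V(\bu+\eps we_j)-V(\bu)}\eps=\E\int\langle DF\rangle_\eps\bq_\eps\,\dd\mu\longrightarrow\E\int DF(\bz)\by'\,\dd\mu .
\]
The same argument applies to every player and profile. Thus $\frac{\delta V}{\delta u_i}(\bu+\eps we_j;v)=\E\int DF(\bz_\eps)\by_\eps\,\dd\mu$ for all $\eps\ge0$.

For $H=h_k$ or $H=F$, we have
\[
\frac{DH(\bz_\eps)\by_\eps-DH(\bz)\by}\eps=DH(\bz)\frac{\by_\eps-\by}\eps+\langle D^2H\rangle_\eps(\by_\eps,\bq_\eps).
\]
The last term tends to $D^2H(\bz)(\by,\by')$ in $L^2$, by H\"older's inequality and dominated convergence. Taking $H=h_k$ and applying Lemma \ref{stab} with $p=2$ to $(\by_\eps-\by)/\eps-\bZ$, we see that this difference tends to $0$ in $L^2$. Taking $H=F$ then gives \eqref{V2}, because $DF(\bz)\in L^2$.

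In the affine case $Dh_k$ does not depend on $z$. Then $\bq_\eps=\by'$, $\by_\eps=\by$ and $\bZ=0$, and for $v,w\in\cH^2$ the formula follows directly by dominated convergence. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm:pair}.}
Exchanging $(i,v)$ and $(j,w)$ exchanges $\by$ and $\by'$ and leaves $\bZ$ unchanged. So Proposition \ref{second} gives
\begin{equation}\label{diff}
\cD^{ij}(\bu;v,w)=\E\int D^2\Delta_{ij}(\bz)(\by,\by')\,\dd\mu+\sum_k\E\int\partial_{x_k}\Delta_{ij}(\bz)Z_k\,\dd\mu .
\end{equation}
Expand the first integrand as $\sum_{k,l}y_k^\top(\partial^2_{z_kz_l}\Delta_{ij})y_l'$. Only $y_i$ and $y_j'$ have control components. Split the sum according to whether $k=i$ and whether $l=j$. By \eqref{Ybound} with $p=2$ and by \eqref{CS}, the first term of \eqref{diff} is at most
\[
C\Big(A^{ij}+\frac\kappa N(B^{ij}+B^{ji})+\frac{\kappa^2}{N^2}\sum_{k,l}\|\partial^2_{x_kx_l}\Delta_{ij}\|_\infty\Big)\|v\|_2\|w\|_2\le CK^{ij}\|v\|_2\|w\|_2
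\]
in absolute value. No bound on $\bu$ or $\xi$ has been used. This proves (b), where $\bZ=0$.

For (a), normalize $\|v\|_4=\|w\|_4=1$, so that $\|v\|_2\|w\|_2\le\sqrt T$. Put $m=\frac1N\sum_l|y_l|$ and $m'=\frac1N\sum_l|y'_l|$. By (A1)(ii),
\[
r_k:=|D^2h_k(\bz)(\by,\by')|\le2L|y_k||y_k'|+2\kappa\Big(|y_k|m'+m|y_k'|+mm'+\frac1N\sum_l|y_l||y_l'|\Big).
\]
Let $\rho_k=\delta_{ik}+\delta_{jk}+1/N$, so that $\sum_k\rho_k=3$. Since $i\ne j$, \eqref{Ybound} gives
\[
\|y_k\|_4\|y'_k\|_4\le C\frac\kappa N\rho_k,\qquad\|y_k\|_4+\|y_k'\|_4\le C\rho_k,\qquad\|m\|_4+\|m'\|_4\le\frac CN .
\]
H\"older's inequality now gives $\|r_k\|_2\le C\kappa\rho_k/N$, and Lemma \ref{stab} gives $\|Z_k\|_2\le C\kappa\rho_k/N$. Therefore the second term of \eqref{diff} is bounded in absolute value by
\[
C\frac\kappa N\Big(\|\partial_{x_i}\Delta_{ij}(\bz)\|_2+\|\partial_{x_j}\Delta_{ij}(\bz)\|_2+\frac1N\sum_k\|\partial_{x_k}\Delta_{ij}(\bz)\|_2\Big).
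\]
By Lemma \ref{state}(a), \eqref{grad} and \eqref{CS}, the expression in parentheses is at most
\[
C\big(\sqrt{\Lambda^{ij}}+B^{ij}+B^{ji}+M^{ij}+M^{ji}\big).
\]
This proves (a). \hfill$\Box$

\paragraph{Concluding remarks.}
Example \ref{ex} affects (I) and not (II) for two reasons. The definition of $\alpha$ involves only finite deviations, for which second moments suffice. Also, the terms $M^{ij}$, which cannot be dropped for a single pair of players, are absorbed after summing over players. Finally, \eqref{Phi} is the cost of an ordinary control problem for the original state. Under the hypotheses of Theorem \ref{thm:alpha}, any $\eps$-minimizer of that problem is an $(\alpha+\eps)$-Nash equilibrium of the coupled game.

\section{Appendix: Proofs of Technical Lemmas}\label{s6}

\paragraph{Proof of Lemma \ref{stab}.}
The hypothesis is preserved when all $S_k$ are stopped at the first time that $\max_k|S_k|$ reaches a level $n$. By Fatou's lemma we may therefore assume that they are bounded. For $\lambda>0$ put $s_k=\sup_te^{-\lambda t}\|S_{t,k}\|_{L^p(\Omega)}$. Let $\bar s$ and $\bar r$ be the averages over $k$ of $s_k$ and $\|r_k\|_p$. The Burkholder--Davis--Gundy and H\"older inequalities give
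\[
\|S_{t,k}\|_{L^p(\Omega)}\le c\Big(\E\int_0^t|\psi_{s,k}|^p\,\dd s\Big)^{1/p},\qquad c=c(p,T).
\]
Minkowski's inequality and $\int_0^te^{p\lambda s}\dd s\le e^{p\lambda t}/(p\lambda)$ then yield
\[
s_k\le\gamma(Ls_k+\kappa\bar s)+c\|r_k\|_p,\qquad\gamma=c(p\lambda)^{-1/p}.
\]
Choose $\lambda$ so that $\gamma(1+L+\kappa)=1/2$. Averaging over $k$ gives $\bar s\le2c\bar r$. Substituting this back gives $s_k\le2c(\|r_k\|_p+\kappa\bar r)$. Finally, $\|S_k\|_p\le(1+T)^{1/p}e^{\lambda T}s_k$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{poincare}.}
Differentiating \eqref{Phi} in $z_k$, and differentiating $r\,\partial_{z_k}F_k(rz)$ in $r$, we obtain
\begin{align*}
\partial_{z_k}\phi(z)&=\int_0^1\Big[\partial_{z_k}F_k(rz)+r\sum_j\partial^2_{z_kz_j}F_j(rz)\,z_j\Big]\dd r,\\
\partial_{z_k}F_k(z)&=\int_0^1\Big[\partial_{z_k}F_k(rz)+r\sum_j\partial^2_{z_kz_j}F_k(rz)\,z_j\Big]\dd r .
\end{align*}
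Subtract the first line from the second. \hfill$\Box$

\paragraph{Proof of Lemma \ref{state}.}
By \eqref{Dh} and (A1)(i), Lemma \ref{stab} applies with $p=2$ in both cases. For (a), take $S_k=X_k-\xi_k$ and $r_k=L(1+|u_k|+|\xi_k|)+\frac\kappa N\sum_l|\xi_l|$. For (b), take $S_k=X_k'-X_k$ and $r_k=L\delta_{ik}|v|$. \hfill$\Box$

\end{document}
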